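\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prod}{\operatorname{Prod}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{Randomized multilevel Kaczmarz for solving\\ shifted extended normal equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized double and triple Kaczmarz algorithms solve extended normal equations with a number of row and column accesses proportional to $\|A\|_{\rm F}^2/\sigma_{\min}^2(A)$. We show that, up to logarithmic factors, this rate survives an {\it arbitrary} complex shift, including a shift that makes the system indefinite. Consider $(A^\top A-\mu I)x=A^\top b-c$ with $A\in\R^{m\times n}$, and let $K=\|A\|_{\rm F}^2\|(A^\top A-\mu I)^{-1}\|_2$. For every $\omega\ge1$, our algorithm halves the error using one residual, $\tO(\omega K)$ rows, $\tO(K/\omega)$ columns, and nearly linear memory. A lower bound shows that this trade-off between rows and columns is {\it tight}. Indefinite shifted systems and principal component projection can therefore be solved in time $\tO(\nnz(A)+\sqrt{mn}\,K)$. For dense matrices with $m\geq n$, this improves the leading term of the bound of Jin and Sidford by the factor $\sqrt{n/\sr(A)}$, where $\sr(A)$ is the stable rank.
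\end{abstract}

\section{Introduction}

We study the shifted extended normal equations
\begin{equation}\label{sys}
(A^\top A-\mu I)x=A^\top b-c,
\end{equation}
where $A\in\R^{m\times n}$ is any nonzero matrix, $b\in\C^m$, $c\in\C^n$, and $\mu\in\C$ is not an eigenvalue of $A^\top A$. The case $\mu=0$ is treated in \cite{calandra,dusun}, and negative shifts occur in Levenberg--Marquardt methods and ridge regression. Positive and complex shifts occur in total least squares, inverse iteration, and rational approximation of spectral projectors. Let $d>0$ be a known lower bound on the distance from $\mu$ to the spectrum of $A^\top A$, and put $K=\|A\|_{\rm F}^2/d$.

For $\mu=0$, Du and Sun \cite{dusun} chained the randomized Kaczmarz (RK) algorithm \cite{sv} on $A^\top$ and on $A$, following Zouzias and Freris \cite{zf}. Their double and triple Kaczmarz algorithms gain one digit per $O(K)$ rows and columns and store only a few vectors. Row or column methods also handle $\mu<0$ \cite{hnr,jz}. A positive shift is different: the system no longer splits into consistent systems with $A$ and $A^\top$, and it may be indefinite. The known sampling methods then lose the Kaczmarz rate. For $\mu$ just above the spectrum, Garber et al.\ \cite{garber} sample $\tO(K\mu/d)$ rows between full passes, which is quadratic in $1/d$. For $\mu$ inside the spectrum and $m\ge n$, Jin and Sidford \cite{js} obtain, after acceleration, the running time
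\begin{equation}\label{jsbound}
\tO\Big(\nnz(A)+\sqrt{\nnz(A)\,n/\sr(A)}\;K\Big),\qquad \sr(A)=\|A\|_{\rm F}^2/\|A\|_2^2 .
\end{equation}
Both methods sample rows only.

We show that sampling rows {\it and} columns restores the Kaczmarz rate for every shift. The results are the following.
\begin{itemize}
\item For every $\omega\ge1$, a randomized multilevel Kaczmarz (RMK) algorithm halves the error with one residual, $\tO(\omega K)$ rows and $\tO(K/\omega)$ columns (Theorem \ref{main}). This gives the time $\tO(\nnz(A)+\sqrt{mn}\,K)$ in nearly linear memory (Corollary \ref{time}).
\item No algorithm, however adaptive and whatever its memory, improves this trade-off by more than logarithmic factors (Theorem \ref{lower}). In particular, with rows alone the quadratic dependence on $1/d$ is unavoidable.
\item As in \cite{dusun}, full matrix-vector products can be avoided altogether. Then $\tO(K+\|A\|_{\rm F}^2/\sigma_{\min}^2(A))$ rows and columns give any prescribed accuracy (Corollary \ref{nopass}).
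\item Principal component projection at threshold $\lambda$ with relative gap $\gamma$ takes time $\tO(\nnz(A)+\sqrt{mn}\,K)$, where $K=\|A\|_{\rm F}^2/(\gamma\lambda)$ (Corollary \ref{pcp}).
\end{itemize}
The bound of \cite{js} for principal component projection is again \eqref{jsbound}. For dense $A$ we improve its second term by the factor $\sqrt{n/\sr(A)}\ge1$. For example, let $m=n$, $\sr(A)=\sqrt n$, $\lambda\asymp\|A\|_2^2$ and $\gamma=n^{-1/2}$. Our time is $\tO(n^2)$, whereas \eqref{jsbound} is $\tO(n^{9/4})$ and the best polynomial method \cite{al}, which improved on \cite{fmms}, takes $\tO(n^{5/2})$. These earlier bounds can be smaller than ours for very sparse $A$ or very small $\lambda$. Methods that store the dominant subspace are not comparable, since they use more memory.

The algorithm has two ingredients. The first is an unbiased estimate of $A^\top Av$ whose error, on eigenvectors with eigenvalue near $|\mu|$, is the {\it product} of a row sampling error and a column sampling error. This is a randomized form of the superconvergence known for integral equations of the second kind \cite{kulkarni}; see also \cite{hm}. The second is an iteration that averages its iterates along a binary tree. The averaging dissipates exactly the differences whose products with $A^\top A$ must be estimated, and so it absorbs the sampling noise even when the system is indefinite. Estimating products on differences is the idea of variance reduction \cite{jz}, and binary trees were used for this purpose in \cite{asi}. Our basic step is an extragradient step \cite{korp}.

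Section 2 collects two facts about sampling and RK. Section 3 presents the algorithms, their convergence theory and the lower bound. Section 4 contains the applications, and Section 5 some closing comments.

{\it Notation and preliminary}. We write $A_{i,:}$ for the $i$th row, $\sigma_{\min}(A)$ for the smallest nonzero singular value, $\ii$ for the imaginary unit, and $\|\cdot\|_2$ for the Euclidean and spectral norms. Set
\[
G=A^\top A,\qquad F=\|A\|_{\rm F}^2,\qquad M=G-\mu I,\qquad g=A^\top b-c,\qquad x_\star=M^{-1}g .
\]
Arithmetic is exact, and the row and column norms of $A$ are known. An operation with a row costs $O(n)$, and one with a column costs $O(m)$. The notation $\tO$ hides logarithmic factors. The root mean square (rms) of a random vector is $(\E\|\cdot\|^2)^{1/2}$; it satisfies the triangle inequality.

By conjugation we may assume $\operatorname{Im}\mu\ge0$. If $|\mu|>2F$, the iteration $x\leftarrow(Gx-g)/\mu$ halves the error in each pass, so we assume $|\mu|\le2F$. Decreasing $d$ by a factor of at most $3$, we also assume $d\le F$. Define
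\[
\nu=\max\{|\mu|,d\},\qquad \|v\|_\nu^2=\|Av\|_2^2+\nu\|v\|_2^2,\qquad R_\tau=\big(|G-\nu I|+\tau^{-1}I\big)^{-1}\quad(\tau>0).
\]
Then $\nu\le 2F$ and $\|v\|_2^2\le\nu^{-1}\|v\|_\nu^2\le3K\|v\|_2^2$. A function of $G$ has the same operator norm for $\|\cdot\|_\nu$ as for $\|\cdot\|_2$. Every eigenvalue $\lambda$ of $G$ satisfies
\begin{equation}\label{dist}
|\lambda-\nu|\le|\lambda-\mu| .
\end{equation}
Indeed, if $\nu=|\mu|$ or $\lambda\ge\nu$, then $|\lambda-\nu|\le|\lambda-|\mu||$. Otherwise $|\lambda-\nu|\le d$.

\section{Sampling and randomized Kaczmarz}

A {\it row sampler} of size $p$ is the average $S$ of $p$ independent matrices $(F/\|A_{i,:}\|_2^2)\,e_ie_i^\top$, where $i$ is drawn with probability $\|A_{i,:}\|_2^2/F$. A {\it column sampler} $T$ of size $q$ is a row sampler for $A^\top$. Computing the second moment of a single term gives the standard bounds \cite{dkm}
\begin{equation}\label{samp}
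\E\|A^\top(I-S)u\|_2^2\le\frac Fp\|u\|_2^2,\qquad
\E\|A(I-T)v\|_2^2\le\frac Fq\|v\|_2^2
\end{equation}
for fixed $u$ and $v$. Moreover, $\E[A^\top S]=A^\top$, $\E[AT]=A$, and $\E[Tw]=w$ for $w$ in the range of $A^\top$.

We also need the variance of RK with a relaxation parameter.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 1:} relaxed RK for $Ay=0$, with $p$ steps and stepsize $\eta$\\
\midrule
\qquad Given $y^0\in\C^n$\\
\qquad {\bf for} $k=1,\ldots,p$ {\bf do}\\
\qquad\qquad Draw $i$ with probability $\|A_{i,:}\|_2^2/F$\\
\qquad\qquad $\displaystyle y^k=y^{k-1}-\eta F\,\frac{A_{i,:}y^{k-1}}{\|A_{i,:}\|_2^2}(A_{i,:})^\top$\\
\bottomrule
\end{tabular*}
\end{center}

\begin{lemma}\label{rk}
Let $0<\eta F\le1/2$ and $\Phi=I-(I-\eta G)^p$. Then $\E y^p=(I-\Phi)y^0$ and
\[
\E\|y^p-\E y^p\|_2^2\le2\eta F\,(y^0)^*\Phi y^0 .
\]
\end{lemma}
\begin{proof}
Write $y^k=(I-\eta G)y^{k-1}+n^k$. The $n^k$ are martingale differences, which gives the mean. By \eqref{samp}, $\E\|n^k\|_2^2\le\eta^2F\,\E\|Ay^{k-1}\|_2^2$. The variance of $y^p$ is at most $V=\sum_{k=1}^p\E\|n^k\|_2^2$. For $0\le\lambda\le F$,
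\[
\eta\lambda\sum_{k=0}^{p-1}(1-\eta\lambda)^{2k}\le1-(1-\eta\lambda)^p\le1 .
\]
Expanding $y^k$ in terms of $y^0$ and the orthogonal increments $n^j$ therefore gives
\[
\eta\sum_{k=0}^{p-1}\E\|Ay^k\|_2^2\le(y^0)^*\Phi y^0+V .
\]
Hence $V\le\eta F((y^0)^*\Phi y^0+V)$, and the claim follows from $\eta F\le 1/2$.
\end{proof}

\section{Algorithms and main results}

\subsection{A superconvergent estimate of $A^\top Av$}

Fix $\omega\ge1$ and $\theta\in(0,1]$. Algorithm 2 estimates $Gv$ at a time scale $\tau$. It starts from the usual estimate $A^\top SAv$. For large $\tau$, it uses columns to measure the error of this estimate, and then uses RK to remove the part of the error with eigenvalues near $\nu$.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 2:} $\Prod(v,\tau)$\\
\midrule
\qquad $p=\lceil100\,\omega F\tau/\theta\rceil$,\quad $q=\lceil F\tau/\omega\rceil$\\
\qquad Draw a row sampler $S$ of size $p$\\
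\qquad {\bf if} $\nu\tau\le\omega$ {\bf then return} $A^\top SAv$\\
\qquad Draw independent column samplers $T,T'$ of size $q$\\
\qquad $u=ATv$,\quad $y^0=T'A^\top(u-Su)$\\
\qquad Run Algorithm 1 from $y^0$ for $p$ steps with $\eta=1/(p\nu)$\\
\qquad {\bf return} $A^\top SAv+(y^0-y^p)/\beta$, where $\beta=1-(1-1/p)^p$\\
\bottomrule
\end{tabular*}
\end{center}

A call reads at most $2p$ rows and $2q$ columns; note that $y^0$ involves only the $q$ sampled entries of $A^\top(u-Su)$. It needs $O(m+n)$ storage, because $u$ can be formed first and the rows of $S$ can then be processed one at a time.

\begin{theorem}\label{prod}
For every $v\in\C^n$ and $\tau>0$, the error $\xi=\Prod(v,\tau)-Gv$ satisfies
\[
\E\xi=0,\qquad \E\|R_\tau\xi\|_\nu^2\le\theta\|v\|_\nu^2 .
\]
\end{theorem}
\begin{proof}
Let $W=(G+\nu I)^{1/2}R_\tau$, so that $\|R_\tau\xi\|_\nu=\|W\xi\|_2$. For an eigenvalue $\lambda$ of $G$ put $s=|\lambda-\nu|$. The corresponding eigenvalue of $W^2$ is at most
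\begin{equation}\label{W}
\frac{2\nu+s}{(s+1/\tau)^2}\le2\nu\tau^2+\frac\tau4 .
\end{equation}
If $\nu\tau\le\omega$, then $\xi=A^\top(S-I)Av$ has mean zero. By \eqref{samp} and \eqref{W},
\[
\E\|W\xi\|_2^2\le3\omega\tau(F/p)\|Av\|_2^2\le\theta\|v\|_\nu^2 .
\]

Now let $\nu\tau>\omega$. Then $\|W\|_2^2\le3\nu\tau^2$, and
\begin{equation}\label{par}
\frac Fq\le\nu,\qquad \eta F=\frac F{p\nu}\le\frac\theta{100},\qquad
\frac{F^2\tau^2}{pq}\le\frac\theta{100},\qquad \frac{F\tau}p\le\frac\theta{100}.
\end{equation}
Put $w=A^\top(I-S)u$, so that $y^0=T'w$. By \eqref{samp} and \eqref{par},
\begin{equation}\label{w}
\E\|w\|_2^2\le\frac Fp\,\E\|u\|_2^2\le\frac Fp\Big(\|Av\|_2^2+\frac Fq\|v\|_2^2\Big)\le\frac Fp\|v\|_\nu^2 .
\end{equation}
Let $\varphi(\lambda)=(1-(1-\eta\lambda)^p)/\beta$. We have $1/2\le\beta\le1$, $\varphi(0)=0$ and $\varphi(\nu)=1$. The interval $[0,1/\eta]$ contains $\nu$ and the spectrum of $G$. On this interval $0\le\varphi\le2$ and $0\le\varphi'\le2/\nu$, and
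\begin{equation}\label{phi}
|1-\varphi(\lambda)|\le\min\{1,2s/\nu\},\qquad \varphi(\lambda)^2\le4\lambda/\nu,\qquad \beta\varphi(\lambda)\le\min\{1,\lambda/\nu\}.
\end{equation}
With $\Phi=\beta\varphi(G)$, we have $-\xi=\xi_1+\xi_2+\xi_3+\xi_4$, where
\begin{align*}
\xi_1&=A^\top(I-S)A(I-T)v,& \xi_2&=(I-\varphi(G))w,\\
\xi_3&=\varphi(G)(I-T')w,& \xi_4&=\big(y^p-(I-\Phi)y^0\big)/\beta .
\end{align*}
Given $T$, $T'$ and the indices of Algorithm 1, each term is linear in $A^\top(I-S)$. Thus $\E\xi=0$.

We bound the four terms using \eqref{samp} and \eqref{par}--\eqref{phi}. First,
\[
\E\|W\xi_1\|_2^2\le3\nu\tau^2\frac{F^2}{pq}\|v\|_2^2\le\frac{3\theta}{100}\|v\|_\nu^2 .
\]
Since $(2\nu+s)\min\{s^{-2},4\nu^{-2}\}\le10/\nu$,
\[
\E\|W\xi_2\|_2^2\le\frac{10}\nu\,\E\|w\|_2^2\le\frac{10\theta}{100}\|v\|_\nu^2 .
\]
Since $\varphi(G)^2\preceq4G/\nu$,
\[
\E\|W\xi_3\|_2^2\le12\tau^2\,\E\|A(I-T')w\|_2^2\le12\tau^2\frac{F^2}{pq}\|v\|_\nu^2\le\frac{12\theta}{100}\|v\|_\nu^2 .
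\]
Finally, $\E[y^0\mid w]=w$, $\Phi\preceq I$ and $\Phi\preceq G/\nu$. Therefore
\[
\E[(y^0)^*\Phi y^0]\le\E\|w\|_2^2+\nu^{-1}\E\|A(I-T')w\|_2^2\le2\,\E\|w\|_2^2,
\]
and Lemma \ref{rk} gives
\[
\E\|W\xi_4\|_2^2\le3\nu\tau^2\cdot4\cdot\frac{2F}{p\nu}\cdot\frac{2F}p\|v\|_\nu^2
=48\frac{F^2\tau^2}{p^2}\|v\|_\nu^2\le\frac\theta{100}\|v\|_\nu^2 .
\]
The triangle inequality and $\sqrt3+\sqrt{10}+\sqrt{12}+1<10$ give the result.
\end{proof}

\subsection{The RMK algorithm}

For an integer $t\ge1$, let $\ell(t)$ be the largest $\ell$ such that $2^\ell$ divides $t$. Given $\eps\in(0,1/2]$, let $L$ be the least positive integer with $2^L\ge72(L+2)K/\eps$, and set
\[
N=2^L,\qquad\Lambda=L+2,\qquad h=\frac1{6F},\qquad\theta=\frac{\eps^2}{8\Lambda}.
\]
Thus $L=O(\log(K/\eps))$ and $N=O(LK/\eps)$. In Algorithm 3, the vector $r^t$ estimates the residual $Mx^t-g$. Every call to $\Prod$ uses fresh samples.

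\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 3:} RMK for $(A^\top A-\mu I)x=A^\top b-c$\\
\midrule
\qquad Given $x^0\in\C^n$ and $r^0=Mx^0-g$\\
\qquad {\bf for} $t=1,\ldots,N$ {\bf do}\\
\qquad\qquad $\widetilde x^t=x^{t-1}-\ii hr^{t-1}-h^2\big(\Prod(r^{t-1},h)-\mu r^{t-1}\big)$\\
\qquad\qquad $\ell=\ell(t)$,\quad $x^t=\big(\widetilde x^t+x^{t-1}+x^{t-2}+x^{t-4}+\cdots+x^{t-2^\ell}\big)/(\ell+2)$\\
\qquad\qquad $v^t=x^t-x^{t-2^\ell}$\\
\qquad\qquad {\bf if} $t<N$ {\bf then} $r^t=r^{t-2^\ell}+\Prod(v^t,2^\ell h)-\mu v^t$\\
\qquad {\bf return} $\bar x=(x^0+\cdots+x^{N-1})/N$\\
\bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{main}
For every $\omega\ge1$, the output of the {\rm RMK} algorithm satisfies
\[
\E\|\bar x-x_\star\|_\nu^2\le\eps^2\|x^0-x_\star\|_\nu^2 .
\]
The algorithm reads $O(\omega KL^3/\eps^3)$ rows and $O(KL^2/(\omega\eps))$ columns, and stores $O(m+nL)$ numbers. It performs $O(n)$ operations per row and $O(m)$ per column. It reads no column if $\omega\ge\nu Nh$, where $\nu Nh=O(L\nu/(d\eps))$.
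\end{theorem}

We prepare the proof with a deterministic energy estimate. Until the end of the proof of Theorem \ref{main}, $\|\cdot\|$ stands for $\|\cdot\|_\nu$. Define
\[
C=\ii h(I-\ii hM),\qquad Q=CM .
\]
For an eigenvalue $\lambda$ of $G$, the number $z=\ii h(\lambda-\mu)$ has $\operatorname{Re}z\ge0$ and $hd\le|z|\le1/2$. The corresponding eigenvalues of $C$ and $I-Q$ are $\ii h(1-z)$ and $1-z+z^2=(1+z^3)/(1+z)$. Since $\operatorname{Re}(z^3)\le\operatorname{Re}z$ and $|z|^6\le|z|^2$, we have $|1+z^3|\le|1+z|$. Hence
\begin{equation}\label{CQ}
\|I-Q\|\le1,\qquad\|C\|\le\frac{3h}2,\qquad\|C^{-1}\|\le\frac2h,\qquad\|Q^{-1}\|\le\frac2{hd}.
\end{equation}

Give $(\C^n)^\Lambda$ the Hilbert norm whose square is the sum of the squared norms of the components. Let $\Pi_t$ be the orthogonal projector that replaces the first $\ell(t)+2$ components by their average. For an initial state $X_0$ and a forcing $f=(f_1,\ldots,f_N)$, consider
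\begin{equation}\label{rec}
Y_t=\operatorname{diag}(I-Q,I,\ldots,I)X_{t-1}+(f_t,0,\ldots,0),\qquad X_t=\Pi_tY_t,
\end{equation}
and put
\[
\cE(X_0,f)^2=\|X_N\|^2+\sum_{t=1}^N\|Y_t-X_t\|^2 .
\]
Thus $\cE$ is the Hilbert norm of a linear function of $(X_0,f)$.

\begin{lemma}\label{energy}
We have $\cE(X_0,0)\le\|X_0\|$ and $\cE(0,f)\le\sum_t\|f_t\|$. If $0\le s<s'\le N$, $f_t=Qa$ for $s<t\le s'$, and $f_t=0$ otherwise, then $\cE(0,f)\le2\sqrt\Lambda\,\|a\|$.
\end{lemma}
\begin{proof}
We always have $\|Y_t\|^2=\|X_t\|^2+\|Y_t-X_t\|^2$. In an unforced step, $\|Y_t\|\le\|X_{t-1}\|$ by \eqref{CQ}. By telescoping, an unforced trajectory started from $X$ at any time has $\cE\le\|X\|$. In the same way a single nonzero $f_t$ gives $\cE\le\|f_t\|$. The first two claims follow by linearity.

For the third, the constant state $\mathbf a=(a,\ldots,a)$ solves \eqref{rec} for $s<t\le s'$, with $Y_t=X_t$. The response to $f$ is therefore a sum of three trajectories: the one equal to $\mathbf a$ for $s\le t<s'$ and zero otherwise, the unforced one started from $-\mathbf a$ at time $s$, and the unforced one started from $\mathbf a$ at time $s'$. The first contributes neither to $X_N$ nor to any $Y_t-X_t$. Each of the other two has $\cE\le\sqrt\Lambda\,\|a\|$.
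\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it The error recursion.} Put $e^t=x^t-x_\star$ and $\tau_t=2^{\ell(t)}h$, and define
\[
\zeta^t=-h^2\big(\Prod(r^{t-1},h)-Gr^{t-1}\big),\qquad
\xi^t=\Prod(v^t,\tau_t)-Gv^t\quad(t<N).
\]
By Theorem \ref{prod}, $\zeta^1,\xi^1,\zeta^2,\xi^2,\ldots$ are martingale differences. Unrolling the recursion for $r^t$ along the binary expansion of $t-1$ gives
\[
r^{t-1}=Me^{t-1}+\sum_{s:\ s<t\le s+2^{\ell(s)}}\xi^s .
\]
Here $1\le s<N$, and hence $s+2^{\ell(s)}\le N$. Consequently
\begin{equation}\label{inc}
\widetilde x^t-x^{t-1}=-Cr^{t-1}+\zeta^t=-Qe^{t-1}+f_t,\qquad
f_t=\zeta^t-C\sum_{s:\ s<t\le s+2^{\ell(s)}}\xi^s .
\end{equation}
Let $[t]_j=2^j\lfloor t/2^j\rfloor$ and $X_t=(e^t,e^{[t]_0},e^{[t]_1},\ldots,e^{[t]_L})$. For $j\le\ell(t)$ we have $[t-1]_j=t-2^j$ and $[t]_j=t$. For $j>\ell(t)$ we have $[t]_j=[t-1]_j$. Hence $X_t$ satisfies \eqref{rec} with the forcing \eqref{inc}, and $\|X_0\|^2=\Lambda\|e^0\|^2$.

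{\it The noise is bounded by the dissipation.} Put
\[
D_t=\|Y_t-X_t\|^2=\|\widetilde x^t-x^t\|^2+\sum_{j=0}^{\ell(t)}\|x^{t-2^j}-x^t\|^2 .
\]
Then $D_t\ge\|v^t\|^2$ and $D_t\ge\frac12\|\widetilde x^t-x^{t-1}\|^2$. Theorem \ref{prod} gives
\begin{equation}\label{xi}
\E\|R_{\tau_t}\xi^t\|^2\le\theta\,\E D_t .
\end{equation}
Since $h^2\|R_h^{-1}\|\le8Fh^2=4h/3$, Theorem \ref{prod} and \eqref{CQ} also give
\begin{equation}\label{zeta}
\E\|\zeta^t\|^2\le\tfrac{16}9\theta h^2\,\E\|r^{t-1}\|^2\le8\theta\,\E\|Cr^{t-1}\|^2
\le8\theta\,\E\|\widetilde x^t-x^{t-1}\|^2\le16\theta\,\E D_t .
\end{equation}
The third inequality uses \eqref{inc} and the orthogonality of $\zeta^t$ to the past.

{\it The dissipation is bounded.} Fix $s<N$ and write $\tau=\tau_s$. Split
\[
\xi^s=Ma+\tau^{-1}R_\tau\xi^s,\qquad a=M^{-1}|G-\nu I|R_\tau\xi^s .
\]
By \eqref{dist}, $\|a\|\le\|R_\tau\xi^s\|$. The vector $\xi^s$ contributes the forcing $-Qa-\tau^{-1}CR_\tau\xi^s$ during $\tau/h$ consecutive steps. By Lemma \ref{energy} and \eqref{CQ}, the response to this forcing has
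\[
\cE\le\big(2\sqrt\Lambda+\tfrac32\big)\|R_\tau\xi^s\|\le3\sqrt\Lambda\,\|R_\tau\xi^s\|,
\]
because $\Lambda\ge3$. The response to $\zeta^t$ has $\cE\le\|\zeta^t\|$.

These responses are deterministic linear images of martingale differences. They are therefore orthogonal in expectation, both to each other and to the response to $X_0$. Writing $\cE=\cE(X_0,f)$ and using \eqref{xi} and \eqref{zeta}, we obtain
\[
\E\cE^2\le\Lambda\|e^0\|^2+(9\Lambda+16)\theta\sum_t\E D_t\le\Lambda\|e^0\|^2+15\Lambda\theta\,\E\cE^2 .
\]
The algorithm has finitely many outcomes, so $\E\cE^2$ is finite. Since $\Lambda\theta\le1/32$,
\begin{equation}\label{diss}
\E\|X_N\|^2+\sum_t\E D_t\le2\Lambda\|e^0\|^2 .
\end{equation}

{\it The average is accurate.} Let $\Sigma(X)$ denote the sum of the components of $X$. The projectors $\Pi_t$ preserve $\Sigma$, so $\Sigma(X_t)-\Sigma(X_{t-1})=-Qe^{t-1}+f_t$. Summing over $t$ gives
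\begin{equation}\label{avg}
\bar x-x_\star=(NQ)^{-1}\Big(\Lambda e^0-\Sigma(X_N)+\sum_{t}\zeta^t\Big)-\sum_{s<N}\frac{2^{\ell(s)}}NM^{-1}\xi^s .
\end{equation}
By \eqref{zeta} and \eqref{diss}, the rms of the bracket is at most
\[
\big(\Lambda+\sqrt2\,\Lambda+\sqrt{32\theta\Lambda}\,\big)\|e^0\|\le3\Lambda\|e^0\| .
\]
Also $Nhd=N/(6K)\ge12\Lambda/\eps$, so $\|(NQ)^{-1}\|\le\eps/(6\Lambda)$. The first term of \eqref{avg} thus has rms at most $\eps\|e^0\|/2$. For the second term, \eqref{dist} gives
\[
\frac{2^{\ell(s)}}N\|M^{-1}R_{\tau_s}^{-1}\|\le\frac{2^{\ell(s)}}N+\frac1{Nhd}\le1 .
\]
By orthogonality, \eqref{xi} and \eqref{diss}, its mean square is at most $2\theta\Lambda\|e^0\|^2=\eps^2\|e^0\|^2/4$. This proves the error bound.

{\it The cost.} For $0\le\ell<L$ there are $O(N/2^\ell)$ calls with $\tau=2^\ell h$. Each reads $O(\omega2^\ell/\theta)$ rows. A call reads columns only if $\nu\tau>\omega$. In that case $F\tau/\omega>1/2$, so it reads $O(2^\ell/\omega)$ of them. The totals are $O(\omega LN/\theta)$ rows and $O(LN/\omega)$ columns, as claimed. The remaining vector operations cost $O(nN)$. It suffices to store $x^{[t]_j}$ and $r^{[t]_j}$ for $0\le j\le L$, together with a running sum.
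\end{proof}

\begin{corollary}\label{time}
For every $\eps\in(0,1/2]$, a vector $x$ with $\E\|x-x_\star\|_2^2\le\eps^2\|x_\star\|_2^2$ can be computed with
\[
O\Big(\big(\nnz(A)+m+n+\sqrt{mn}\,K\log^3(2K)\big)\log(K/\eps)\Big)
\]
operations and $O((m+n)\log(2K))$ working storage.
\end{corollary}
\begin{proof}
Let $m\ge n$. Start from $x=0$ and apply RMK repeatedly with accuracy $1/2$ and $\omega=\sqrt{m/n}$, computing the residual before each cycle. A cycle halves the rms error in $\|\cdot\|_\nu$. Passing to $\|\cdot\|_2$ loses a factor of at most $\sqrt{3K}$.

If $m<n$, then $0$ is an eigenvalue of $G$, so $|\mu|\ge d$. The vector $z=Ax_\star$ solves $(AA^\top-\mu I)z=Ag$, and $x_\star=(A^\top z-g)/\mu$. Apply the first case to $A^\top$ with accuracy $\eps/K$. This suffices because $\|A\|_2^2/|\mu|\le K$.
\end{proof}

\subsection{Tightness of the trade-off}

When $b=0$ and $x^0=0$, the residual $r^0=c$ is known, and RMK sees only the rows and columns that it samples. We show that their numbers cannot be reduced.

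\begin{theorem}\label{lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $r\ge1$ and $m'\ge n'\ge n_0$ be integers, and put $P=m'n'$ and $\omega=\sqrt{m'/n'}$. There is a family of systems \eqref{sys} with $b=0$ and with common $c$, $\mu$, $d$, row norms and column norms, such that
\[
r\sqrt P\le K\le2r\sqrt P,\qquad \sqrt P/2\le|\mu|/d\le2\sqrt P .
\]
Every randomized algorithm that adaptively reads at most $\omega K/16$ rows and at most $K/(16\omega)$ columns returns, on some member of the family, a vector $\widehat x$ with $\E\|\widehat x-x_\star\|_2^2\ge c_0\|x_\star\|_2^2$.
\end{theorem}
\begin{proof}
Let $B$ be an $m'\times n'$ matrix of independent signs with mean $1/2$. Let $A$ be block diagonal, with $r$ independent copies of $B$ as its blocks. Write $u_0$ and $v_0$ for the normalized all-ones vectors in $\R^{m'}$ and $\R^{n'}$. Put
\[
\sigma=\|B\|_2,\qquad \bar\sigma=\E\sigma,\qquad \mu=\bar\sigma^2+\ii\bar\sigma,\qquad d=\bar\sigma,\qquad c=-(v_0;\ldots;v_0).
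\]
The row and column norms are deterministic, and $d=\operatorname{Im}\mu$ is a valid lower bound. Since $F=rP$ and $\sqrt P/2\le\bar\sigma\le\sqrt P$, the stated bounds on $K$ and $|\mu|/d$ hold. Below, $o(1)$ refers to $n'\to\infty$, uniformly in $m'$ and $r$.

{\it One block.} Let $Z=B-\E B$ and $\chi=u_0^\top Zv_0$. Only terms with a repeated row or column index survive in $\E\operatorname{tr}((Z^\top Z)^2)$. Hence $\E\|Z\|_2^4=O(P(m'+n'))$, and $\E\|Z\|_2/\sqrt P=o(1)$. Let $u,v$ be leading singular vectors of $B$, and let $\alpha=(u^\top u_0)(v^\top v_0)$. From
\[
\tfrac12\sqrt P-\|Z\|_2\le\sigma\le\tfrac12\alpha\sqrt P+\|Z\|_2
\]
we get $\E(1-\alpha)=o(1)$.

The function $H(B)=\|B\|_2-u_0^\top Bv_0$ is convex, with subgradient $uv^\top-u_0v_0^\top$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\Var H\le\sum_e\E(H-\inf_eH)^2$, where $\inf_e$ is the infimum over the value of the entry $e$. By convexity,
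\[
\E(\sigma-\bar\sigma-\chi)^2=\Var H\le4\,\E\|uv^\top-u_0v_0^\top\|_{\rm F}^2=8\,\E(1-\alpha)=o(1).
\]
Consider $f=\bar\sigma\,v_0^\top(B^\top B-\mu I)^{-1}v_0$. Every eigenvalue of $\bar\sigma(B^\top B-\mu I)^{-1}$ has modulus at most $1$, and $(v^\top v_0)^2\to1$ in probability. Moreover,
\[
\frac{\bar\sigma}{\sigma^2-\mu}=\frac1{(\sigma-\bar\sigma)(\sigma+\bar\sigma)/\bar\sigma-\ii}.
\]
Since $\Var\chi=3/4$ and $\bar\sigma\to\infty$, it follows that
\begin{equation}\label{f}
\E\big|f-(2\chi-\ii)^{-1}\big|^2=o(1).
\end{equation}

{\it The algorithm.} Fix its random choices. It reads at most $rm'/8$ rows and $rn'/8$ columns, and hence at most $rP/4$ entries of the diagonal blocks. Call a block {\it light} if at most $\lfloor P/2\rfloor$ of its entries are read. At least $r/2$ blocks are light.

Fix a block $k$, and reveal its entries one at a time in the order in which they are first read. Stop after $\lfloor P/2\rfloor$ entries. If the algorithm ends earlier, continue in a fixed order until that many have been revealed. Let $\mathcal F_k$ be generated by these entries, their positions, and all the other blocks. The event that block $k$ is light is $\mathcal F_k$-measurable, and on that event so is the output.

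Split $\chi_k=\chi'+\chi''$ into the contributions of the revealed and unrevealed entries. Adaptively revealed values are still independent and identically distributed. Thus $\E\chi'=0$ and $\Var\chi'\le3/8$, so $|\chi'|\le2$ with probability at least $3/4$. The variable $\chi''$ is independent of $\mathcal F_k$ and converges in law to a normal variable of variance $3/8$. The function $y\mapsto(2y-\ii)^{-1}$ is bounded, Lipschitz and injective. Hence there is an absolute constant $c_1>0$ such that, for all large $n'$,
\[
\inf_{|y|\le2}\Var\big((2(y+\chi'')-\ii)^{-1}\big)\ge c_1 .
\]
The expected number of light blocks with $|\chi'|\le2$ is at least $r/4$. Let $\widehat x_k$ be the $k$th block of the output, and put $\widehat f_k=\bar\sigma v_0^\top\widehat x_k$. Conditioning on $\mathcal F_k$ gives
\[
\sum_k\E\big|\widehat f_k-(2\chi_k-\ii)^{-1}\big|^2\ge c_1r/4 .
\]
By \eqref{f}, for large $n'$,
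\[
\bar\sigma^2\,\E\|\widehat x-x_\star\|_2^2\ge\sum_k\E|\widehat f_k-f_k|^2\ge c_1r/16 .
\]
On the other hand, $\bar\sigma^2\|x_\star\|_2^2\le r$ for every member of the family. Averaging over the random choices of the algorithm proves the theorem with $c_0=c_1/16$.
\end{proof}

\begin{remark}
In this family $\|G\|_2\le4\nu$, so $\|\cdot\|_\nu$ and $\sqrt\nu\,\|\cdot\|_2$ are equivalent. Theorem \ref{main} with a small constant $\eps$ therefore matches Theorem \ref{lower} up to logarithmic factors. The match covers the whole range from $\omega=1$ to $\omega\asymp|\mu|/d$. The choice $n'=n_0$ shows that an algorithm without column access needs $\Omega(K|\mu|/d)$ rows.
\end{remark}

\section{Applications}

\subsection{Solving without full matrix-vector products}

Corollary \ref{time} computes one residual per cycle. These residuals can also be obtained by sampling. Let $K_1=F/\sigma_{\min}^2(A)$, which is the quantity that governs the algorithms of \cite{dusun}.

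\begin{corollary}\label{nopass}
For every $\eps\in(0,1/2]$, a vector $x$ with rms error at most $\eps(\|x_\star\|_2+\|A\|_2\|b\|_2/d)$ in the Euclidean norm can be computed from $\tO(K+K_1)$ rows and columns, with $O(m+n\log(2K))$ storage.
\end{corollary}
\begin{proof}
We first approximate $Av$ with rms error $\delta\|A\|_2\|v\|_2$, for a given $\delta\in(0,1)$. Let $P_A=A^\dagger A$. After $k$ steps of ordinary RK on $Ay=0$ from $y^0$, the mean square distance to $(I-P_A)y^0$ is at most $(1-1/K_1)^k\|P_Ay^0\|_2^2$ \cite[Theorem 1]{dusun}. Subtracting the final iterate from $y^0$ thus approximates $P_Ay^0$ with rms error at most $(\delta/4)\|P_Ay^0\|_2$, using $O(K_1\log(2/\delta))$ rows.

Start with $u=0$ and $a=v$, and repeat the following round. Compute such an approximation $a'$ of $P_Aa$, draw a column sampler $T$ of size $\lceil16K_1\rceil$, and set
\[
u\leftarrow u+ATa',\qquad a\leftarrow(I-T)a' .
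\]
By \eqref{samp}, the rms of the new $P_Aa$ is at most a quarter of that of $a'$, and hence at most half that of the old $P_Aa$. The vector $u+Aa$ changes by $A(a'-P_Aa)$. After $k$ rounds, the rms of $u-Av$ is therefore at most $(2^{-k}+\delta/2)\|A\|_2\|v\|_2$. So $\tO(K_1)$ rows and columns suffice, and the same holds for products with $A^\top$.

Two such products give the residual $A^\top(Ax-b)-\mu x+c$ with an error $\Delta$ whose rms is at most $3\delta(F\|x\|_2+\|A\|_2\|b\|_2)$. The computed vector is the exact residual of a system with solution $x_\star-M^{-1}\Delta$. Start from $x=0$ and run cycles of RMK with accuracy $1/2$ and $\omega=1$. Let $E_k$ be the rms of $\nu^{-1/2}\|x-x_\star\|_\nu$ after $k$ cycles, and put $\Gamma=\|x_\star\|_2+\|A\|_2\|b\|_2/d$. Theorem \ref{main} gives
\[
E_{k+1}\le\tfrac12E_k+\tfrac32\sqrt{3K}\cdot3\delta K(E_k+\Gamma)\le\tfrac12E_k+8\delta K^{3/2}(E_k+\Gamma).
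\]
Take $\delta=\eps/(64K^{3/2})$. Since $E_0\le\sqrt{3K}\,\Gamma$, we have $E_k\le\eps\Gamma$ after $O(\log(K/\eps))$ cycles.
\end{proof}

\subsection{Principal component projection}

Principal component projection asks for the projection of a vector onto the eigenvectors of $G$ with eigenvalues above $\lambda$. Components with eigenvalues in $((1-\gamma)\lambda,(1+\gamma)\lambda)$ may be multiplied by any numbers in $[0,1]$. As in \cite{js}, we reduce the problem to shifted systems by rational approximation. We use a function of Newman's type \cite{newman}, for which the required estimates are short.

\begin{corollary}\label{pcp}
Let $0<\lambda\le\|A\|_2^2$ and $\gamma,\eps\in(0,1/2]$. There is a function $\psi:[0,F]\to[0,1]$ with $\psi(t)\le\eps$ for $t\le(1-\gamma)\lambda$ and $\psi(t)\ge1-\eps$ for $t\ge(1+\gamma)\lambda$, with the following property. For every $v\in\R^n$, a vector $w$ with $\E\|w-\psi(G)v\|_2^2\le\eps^2\|v\|_2^2$ can be computed in time
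\[
\tO\Big(\nnz(A)+m+n+\sqrt{mn}\,\frac{\|A\|_{\rm F}^2}{\gamma\lambda}\Big),
\]
with $\tO(m+n)$ working storage.
\end{corollary}
\begin{proof}
Let $t_j=2^j\gamma\lambda$ for $0\le j\le J$, where $J\geq0$ is least with $2t_J\ge F$. Let $k$ be the least even integer with $3^{-k}\le\eps$. Define
\[
p(s)=\prod_{j=0}^J(t_j+s)^k,\qquad f(s)=\frac{p(s)-p(-s)}{p(s)+p(-s)},\qquad\psi(t)=\frac{1+f(t-\lambda)}2 .
\]
The function $f$ is odd. For $s\ge0$ we have $0\le p(-s)/p(s)\le1$, so $0\le f(s)\le1$. For $s\in[t_j,2t_j]$ the ratio is at most $3^{-k}$. Thus $\psi$ has the stated properties.

The poles of $f$ are $\pm\ii y_l$ for $0\le l<k(J+1)/2$, where $y_l>0$ solves the scalar equation
\[
k\sum_j\arctan(y_l/t_j)=(l+\tfrac12)\pi .
\]
In particular, $y_l\ge\pi\gamma\lambda/(4k)$. The residues are $w_l=\big(k\sum_jt_j/(t_j^2+y_l^2)\big)^{-1}>0$. These scalars are computed in advance. Since $f$ vanishes at infinity,
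\[
f(s)=\sum_l\frac{2w_ls}{s^2+y_l^2},\qquad
\psi(G)v=\frac v2+\sum_lw_l\operatorname{Re}\big[(G-(\lambda+\ii y_l)I)^{-1}v\big].
\]
We have $w_l/y_l\le f(y_l)\le1$, so each vector $w_l(G-(\lambda+\ii y_l)I)^{-1}v$ has norm at most $\|v\|_2$. It therefore suffices to solve the $k(J+1)/2$ systems one after another, each to relative accuracy $\eps/(k(J+1))$. Apply Corollary \ref{time} with $d=\pi\gamma\lambda/(4k)$.
\end{proof}

\section{Concluding remarks}

Up to logarithmic factors, the quantity $K=\|A\|_{\rm F}^2\|(A^\top A-\mu I)^{-1}\|_2$ governs row and column methods for the extended normal equations at every shift. Close to the spectrum, the sampling cost is determined by the product of the numbers of rows and columns, which must be of order $K^2$. Column access is what turns the quadratic dependence on the distance to the spectrum into a linear one.

Two limitations should be noted. The lower bound counts rows and columns for a solve of constant accuracy; it is not a lower bound on running time when full passes are allowed. Also, the results are theoretical: the constants have not been optimized, and we have neither analyzed rounding errors nor run numerical experiments.

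\end{document}
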